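\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cU}{\mathcal U}
\newcommand{\cO}{\mathcal O}
\newcommand{\sX}{\mathsf X}
\newcommand{\sG}{\mathsf G}
\newcommand{\sT}{\mathsf T}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\comp}{comp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Sharp Thresholds for the Canonical Monte Carlo Rate with\\ Trace-class ReLU Priors and Black-box Likelihoods}
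\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A trace-class neural network prior gives the weight between units $i$ and $j$ the variance $(ij)^{-\alpha}$, with $\alpha>1/2$. Chada, Jasra, Law and Singh approximate posterior expectations with mean square error $\eps^2$ at the canonical cost $\cO(\eps^{-2})$ when $\alpha>3/2$, and ask whether this range can be widened. We determine how far it can be widened for ReLU networks, uniformly over the input design $\mu$. The likelihood is a black box with H\"older smoothness $r$ on $L^2(\mu)$, and an evaluation costs the size of the finite-precision network at which it is made. For $1\le r\le2$ and any fixed depth, the threshold is $\alpha=\frac12+\frac1{2r}$. Above it, a sparse multilevel method has canonical cost in every input dimension. Below it, no randomized adaptive algorithm does once the input dimension is large, and the optimal cost exponent tends to $2/(r(2\alpha-1))$ as the dimension grows. For one hidden layer we find the exact exponent in each input dimension when $r\le2$, and we show that the threshold becomes $\max\{\frac12,\frac3{2r}\}$ when $r>2$.
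\end{abstract}

\section{Introduction}

Trace-class neural network (TNN) priors were introduced by Sell and Singh \cite{SS} as priors on functions of many variables. The weight from unit $j$ to unit $i$ is Gaussian with variance $(ij)^{-\alpha}$, and the infinitely wide network exists for $\alpha>1/2$. Chada, Jasra, Law and Singh \cite{CJLS} showed that truncation at width $m$ has mean square error (MSE) $\cO(m^{1-2\alpha})$, and used this to apply multilevel Monte Carlo (MLMC) \cite{Giles,Heinrich} to the posterior. A dense layer has $m^2$ weights, so they reach an MSE of $\eps^2$ at the canonical cost $\cO(\eps^{-2})$ when $\alpha>3/2$. For smaller $\alpha$ their rates give the cost $\eps^{-4/(2\alpha-1)}$, and their experiments with $\alpha=1.1$ and $1.4$ are sub-canonical. They leave open whether rougher priors admit the canonical rate.

A full answer needs lower bounds that apply to every algorithm. The closest work is that of Creutzig, Dereich, M\"uller-Gronbach and Ritter \cite{CDMR}, who proved that MLMC is almost optimal for Lipschitz functionals of Gaussian measures and diffusions. Related results concern random bits \cite{GHMR} and integrands in weighted reproducing kernel spaces \cite{Gnewuch}. In these works an evaluation is charged according to the dimension of a subspace. A TNN prior is not Gaussian on function space, and the networks of a given size do not form a subspace. We are not aware of an earlier lower bound on the cost of inference with these priors. This leads to the question studied here:
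\begin{center}
\emph{For which $\alpha$ can some algorithm attain the canonical rate, uniformly over the data?}
\end{center}

\subsection{Contributions}

We consider ReLU networks of fixed depth with $n$ inputs. The likelihood is a black box of H\"older smoothness $r$ on $L^2(\mu)$, costs are worst case over the design $\mu$, and an evaluation costs the size of the network used. Section \ref{sec:model} makes this precise.
\begin{itemize}
\item For every depth and every $r\ge1$, any randomized adaptive algorithm has cost at least $\eps^{-\max\{2,1/w_n\}+o(1)}$, where
\[
w_n=r\Big(\alpha-\frac12+\frac3{2n}\Big)+\frac{(r-2)_+}2 .
\]
\item For every depth and $r\le2$, we attain the exponent $\max\{2,1/w_\infty\}$, where $w_\infty=\lim_nw_n$. The threshold $3/2$ thus falls to $1$ for Lipschitz likelihoods, and to $3/4$ for likelihoods with Lipschitz gradient. Neither value can be lowered for all $n$ at once.
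\item For one hidden layer, we attain the lower bound for each $n$ when $r\le2$, and its limit as $n\to\infty$ when $r>2$. Each derivative beyond the second adds an extra $1/2$ to $w_\infty$, and three derivatives give the canonical rate for all $\alpha>1/2$.
\end{itemize}

Several ingredients are borrowed. Fooling an algorithm with the distance to its cheap evaluation points is the method of \cite{CDMR}, and we smooth that distance following Lasry and Lions \cite{LL}. Counting quantized networks against a small ball estimate appears in \cite{GKV}, for specially constructed measures. The exponent $3/(2n)$ and the grouping of neurons by direction come from shallow approximation theory \cite{Bach,SX}. Hadamard powers are used to bound Gram matrices in \cite{OS}; see \cite{KMM} for bounds in fixed dimension. Our algorithms use hyperbolic crosses \cite{DTU}, local reparameterization \cite{KSW}, leverage score sampling \cite{DMM}, variance matching of a discarded tail \cite{AR}, antithetic cancellation \cite{GS} and Lindeberg's replacement method.

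\subsection{Outline}

Section \ref{sec:model} defines the prior, the likelihoods and the cost. Section \ref{sec:main} gives the estimators and the main theorems. Section \ref{sec:tnn} proves upper and lower bounds on the approximation of TNN priors by small networks, and Section \ref{sec:conc} lists what remains open. The main theorems are deduced in the appendices.

\section{Model Formulation}\label{sec:model}

This section sets out the inference problem and the rules under which it is to be solved.

Let $\sX=[0,1]^n$, $\sigma(t)=\max\{0,t\}$, $D\ge2$ and $\alpha>1/2$. Put $a=\alpha-1/2$ and $v_j=j^{-2\alpha}$. The prior of \cite{CJLS} has $D$ affine layers, with independent weights $\mathcal N(0,(ij)^{-\alpha})$ and biases $\mathcal N(0,i^{-\alpha})$. Multiplying the $i$th pre-activation by $i^{\alpha/2}$, we can write its scalar output as $f=g^D_1$, where
\begin{equation}\label{eq:tnn}
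g^1_i(x)=u_i\cdot\tilde x,\qquad g^d_i(x)=b^d_i+\sum_{j\ge1}j^{-\alpha}\xi^d_{ij}\,\sigma(g^{d-1}_j(x)),\quad 2\le d\le D .
\end{equation}
Here $\tilde x=(1,x_1,2^{-\alpha/2}x_2,\dots,n^{-\alpha/2}x_n)$, and the $u_i\in\R^{n+1}$, $b_i^d$, $\xi^d_{ij}$ are independent standard Gaussians. Let $\cG_d$ be the $\sigma$-field of the first $d$ layers, with $\cG_0$ trivial. Given $\cG_{d-1}$, the $g^d_i$ are i.i.d.\ centred Gaussian processes. In particular $f$ and $-f$ have the same law.

Constants $c,C>0$ may depend on $\alpha,n,D$, the smoothness $r$ and a moment order $q$, but not on the design or the likelihood. We write $A\lesssim B$ for $A\le C\Lambda^CB$, where $\Lambda$ is $\log(1/\eps)$, $\log N$ or one plus the level, according to context. For a random variable and a random function we put $\|Y\|_q=(\E|Y|^q)^{1/q}$ and $[z]_q=\sup_{x\in\sX}\|z(x)\|_q$. If $(Y_j)$ is independent of the i.i.d.\ standard Gaussians $(\xi_j)$ and $q\ge2$, then
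\begin{equation}\label{eq:gauss}
\Big\|\sum_j\xi_jY_j\Big\|_q^2\le C\Big\|\sum_jY_j^2\Big\|_{q/2}\le C\sum_j\|Y_j\|_q^2 .
\end{equation}
By induction, the series \eqref{eq:tnn} converge almost surely for each $x$, and $[g_i^d]_q\le C$.

A \emph{design} is a probability measure $\mu$ on $\sX$. Examples are the empirical measure of $N$ inputs, and Lebesgue measure when the data depend on the whole function. Let $r\ge1$ and $\underline r=\lceil r\rceil-1$. For $F:L^2(\mu)\to\R$, let $|F|_r$ be the largest of the supremum norms of $F,F',\dots,F^{(\underline r)}$ and the $(r-\underline r)$-H\"older constant of $F^{(\underline r)}$. Derivatives are Fr\'echet derivatives with their operator norms. A likelihood $\cL$ is \emph{admissible} if $|\cL-2|_r\le1$, so that $1\le\cL\le3$. Given $x^*\in\sX$, we seek the posterior predictive mean
\[
S(\cL)=\frac{\E[f(x^*)\cL(f)]}{\E[\cL(f)]}.
\]
The case $r=1$ is a function space form of the boundedness and Lipschitz conditions on the likelihood in \cite{CJLS}.

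\subsection{Cost}

We allow a class of evaluation points wider than networks. A \emph{program} is a finite list of instructions. Each is an input coordinate, a constant, or one of $+$, $\times$, $\sigma$, $\sqrt{|\cdot|}$ applied to earlier results. The last result defines a function on $\sX$, and the \emph{size} is the number of instructions. Constants have at most $\mathsf b=\lceil\log^2(1/\eps)\rceil$ binary digits on each side of the point. A ReLU network of any architecture with $m$ nonzero parameters of this precision is a program of size $\cO(m)$. The lower bounds use only that
\begin{equation}\label{eq:count}
\#\{\text{programs of size at most }m\}\le\exp\{Cm(\mathsf b+\log m)\},
\end{equation}
so any finite set of continuous operations could be added.

An \emph{algorithm} knows everything except $\cL$. It chooses programs $z$, randomly and adaptively, and receives $\cL(z)$ at a cost equal to the size of $z$. This is the work of one forward pass per input point. All other computation is free. Let $\comp(\eps,\mu,x^*)$ be the infimum of the worst-case expected cost over algorithms whose MSE is at most $\eps^2$ for all admissible $\cL$. We set
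\[
\comp(\eps)=\sup_{\mu,x^*}\comp(\eps,\mu,x^*).
\]
All statements are for sufficiently small $\eps$.

\subsection{Multilevel Monte Carlo}

We use the standard complexity theorem in the following form.

\begin{theorem}[cf.\ Giles \cite{Giles}]\label{thm:mlmc}
Let $w>0$. Suppose that $\|\Delta_l\|_2\lesssim2^{-wl}$ for $l\ge0$, and that a sample of $\Delta_l$ costs $\lesssim2^l$. Then $\sum_{l\ge0}\E\Delta_l$ can be estimated with MSE $\cO(\eps^2)$. The cost is $\cO(\eps^{-2})$ if $w>1/2$, and $\lesssim\eps^{-1/w}$ if $w\le1/2$.
\end{theorem}

Indeed, one stops at a level $L$ with $\sum_{l>L}\|\Delta_l\|_2\le\eps$ and $2^L\lesssim\eps^{-1/w}$, and averages $P_l$ independent samples on level $l$. One takes $P_l=\lceil\eps^{-2}2^{-(w+1/2)l}\rceil$ in the first case and $P_l=\lceil\eps^{-2}L^C2^{-2wl}\rceil$ in the second.

\section{Algorithm and Main Results}\label{sec:main}

We first describe the increments $\Delta_l$ and then state the complexity bounds.

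\subsection{Algorithm}

We estimate the numerator and denominator of $S(\cL)$ separately. Thus $F(z)$ denotes either $z(x^*)\cL(z)$ or $\cL(z)$, as a function on $\mathsf H=L^2(\mu+\delta_{x^*})$.

\paragraph{Smoothness $r\le2$.} The estimator uses a hierarchy with the following properties, for a rate $s>0$. Two such hierarchies are built in Section \ref{sec:tnn}. Programs may have real constants until we round them in Appendix \ref{app:upper}.

\begin{itemize}
\item[\textbf{(A1)}] There are a filtration $(\cF_l)_{l\ge0}$, $\cF_l$-measurable random functions $f_l$, and random functions $f_{l,k}$ for $l\le k\le\infty$, such that for all $q\ge2$:
\begin{enumerate}
\item $[f-f_l]_q+[f_{l,\infty}-f_l]_q\lesssim2^{-sl}$;
\item $[f_{l,\infty}-f_{l,k}]_q\le C2^{sl-2sk}$;
\item $\E[f_{l,\infty}(x)\mid\cF_l]=\E[f(x)\mid\cF_l]$ for each $x\in\sX$;
\item for $k<\infty$, $f_k$ and $f_{l,k}$ are programs of size $\lesssim2^k$.
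\end{enumerate}
\end{itemize}
The surrogate $f_{l,\infty}$ need only have the right conditional mean at each single input. This freedom lets its truncations converge at twice the strong rate.

Put $\Delta_0=F(f_0)$ and $\Delta_k=F(f_k)-F(f_{k-1})$ if $r=1$. If $1<r\le2$, put $R_0=F(f_0)$, $\Gamma_0=\nabla F(f_0)$ and, for $k\ge1$,
\[
R_k=F(f_k)-F(f_{k-1})-\langle\nabla F(f_{k-1}),f_k-f_{k-1}\rangle,\qquad \Gamma_k=\nabla F(f_k)-\nabla F(f_{k-1}).
\]
With the convention $f_{l,l-1}=f_l$, the increment is
\begin{equation}\label{eq:inc}
\Delta_k=R_k+\sum_{l=0}^k\langle\Gamma_l,\,f_{l,k}-f_{l,k-1}\rangle .
\end{equation}
Directional derivatives are computed by difference quotients.

\paragraph{Smoothness $r>2$, one hidden layer.} For $D=2$ we have $f=b+\sum_j\sqrt{v_j}Z_j$, where the $Z_j=\xi_j\sigma(g_j^1)$ are i.i.d.\ and symmetric. For a finite partition $\mathcal P$ of $\mathbb N$ define
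\[
Y(\mathcal P)=b+\sum_{I\in\mathcal P}\sqrt{v_I}\,Z_I,\qquad v_I=\sum_{j\in I}v_j,
\]
with independent copies $Z_I$ of $Z_1$. One neuron thus stands for a whole block. Let $\mathcal P_l$ consist of the singletons $\{1\},\dots,\{2^l\}$ and the progressions $\{j,j+2^l,j+2\cdot2^l,\dots\}$ for $2^l<j\le2^{l+1}$. To pass from $\mathcal P_{l-1}$ to $\mathcal P_l$, each of the $m=2^{l-1}$ progressions is split into its first element and two progressions. Let $\mathcal P_{l,t}$ be the partition after the first $t$ of these splits.

Set $\Delta_0=F(Y(\mathcal P_0))$. For $l\ge1$, proceed as follows.
\begin{enumerate}
\item Draw $t$ uniformly from $\{1,\dots,m\}$. Let $\vartheta_1,\vartheta_2,\vartheta_3$ be the masses $v_I$ of the three parts of the $t$th progression, and let $\vartheta$ be their sum.
\item Draw $U$ as $Y(\mathcal P_{l,t-1})$ with the term of that progression omitted. Draw independent copies $Z'_1,Z'_2,Z'_3$ of $Z_1$.
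\item Return
\begin{equation}\label{eq:swap}
\Delta_l=m\bigg\{\frac18\sum_{\epsilon\in\{\pm1\}^3}F\Big(U+\sum_{i=1}^3\epsilon_i\sqrt{\vartheta_i}Z'_i\Big)-\sum_{i=1}^3\frac{\vartheta_i}{2\vartheta}\sum_\pm F\big(U\pm\sqrt\vartheta Z'_i\big)\bigg\}.
\end{equation}
\end{enumerate}

\subsection{Mathematical Results}

Write
\[
s_n=a+\frac3{2n},\qquad w_n=rs_n+\frac{(r-2)_+}2,\qquad w_\infty=ra+\frac{(r-2)_+}2 .
\]

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\alpha>1/2$, $D\ge2$, $n\ge1$ and $r\ge1$. Then:
\begin{enumerate}
\item[(i)] $\comp(\eps)\gtrsim\eps^{-1/w_n}$;
\item[(ii)] $\comp(\eps)\ge c_\delta\,\eps^{-2+\delta}$ for each $\delta>0$, with $c_\delta>0$.
\end{enumerate}
Both bounds hold with the supremum restricted to uniform designs on finite grids. If $r\le2$, then (i) also holds for the single design given by Lebesgue measure, with any $x^*$.
\end{theorem}

\begin{theorem}[Upper bound]\label{thm:upper}
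Let $\alpha>1/2$ and $n\ge1$, and suppose one of the following:
\begin{enumerate}
\item[(a)] $1\le r\le2$, $D\ge2$ and $w=w_\infty$;
\item[(b)] $1\le r\le2$, $D=2$ and $w=w_n$;
\item[(c)] $r>2$, $D=2$ and $w=w_\infty$.
\end{enumerate}
Then $\comp(\eps)\le C\eps^{-2}$ if $w>1/2$, and $\comp(\eps)\lesssim\eps^{-1/w}$ if $w\le1/2$.
\end{theorem}

The proofs are in Appendices \ref{app:lower} and \ref{app:upper}. Let $e_n=\limsup_{\eps\to0}\log\comp(\eps)/\log(1/\eps)$ be the optimal cost exponent in input dimension $n$. Comparing the two theorems gives the following.

\begin{corollary}
If $r\le2$ and $D=2$, then $e_n=\max\{2,1/w_n\}$ for every $n$. If $r\le2$ or $D=2$, then
\[
\lim_{n\to\infty}e_n=\sup_ne_n=\max\{2,1/w_\infty\}.
\]
In these cases the canonical cost is attained for every $n$ if $\alpha>\alpha_*$, and is impossible for all large $n$ if $\alpha<\alpha_*$, where
\[
\alpha_*=\frac12+\frac1{2r}\quad(1\le r\le2),\qquad\qquad\alpha_*=\max\Big\{\frac12,\frac3{2r}\Big\}\quad(r>2).
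\]
\end{corollary}

For example, let $r=1$ and $\alpha<1$. Up to logarithms, the cost $\eps^{-4/(2\alpha-1)}$ of dense truncation can be reduced to its square root, and no smaller exponent is valid in all dimensions. For $n=100$, the dimension of the binary MNIST experiment in \cite{CJLS}, the canonical rate is impossible at every depth when $\alpha<0.985$.

\begin{remark}[Scope of the lower bound]
Theorem \ref{thm:lower} is a worst-case statement over likelihoods and designs. It does not rule out the canonical rate for one explicit likelihood, or for one finite data set as $\eps\to0$. Its proof does show that a bound $C(N)\eps^{-2}$ for all designs with $N$ points forces $C(N)\gtrsim N^{1-2w_n}$ along the grid sizes, even though our cost is counted per input point.
\end{remark}

\begin{remark}[Scope of the upper bound]
The proof uses $\cL\ge1$ only to bound $\E\cL(f)$ from below. It therefore covers $\cL(z)=\exp\{-\int\ell(z(x),y(x))\mu(dx)\}$ with bounded responses $y$. One may take $r=1$ for the absolute loss $\ell$, $r=2$ for the logistic loss, and any $r$ for the squared loss. In cases (a) and (c) the programs are written down directly from independent Gaussians and deterministic sums of the $v_j$. Case (b) uses the free computation to form infinite random sums.
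\end{remark}

\section{Trace class priors}\label{sec:tnn}

We now study how well small programs can approximate a draw from the prior. We verify (A1) with $s=a$ at any depth and with $s=s_n$ for one hidden layer. We then show that the rate $s_n$ cannot be exceeded at any depth.

\subsection{Sparse Networks of Any Depth}

\begin{proposition}\label{prop:deep}
For every $D\ge2$, (A1) holds with $s=a$.
\end{proposition}

\begin{proof}
\emph{Construction.} We spread each bias over the incoming edges. For $d\ge2$ write $b_i^d=\kappa\sum_jj^{-\alpha}b_{ij}^d$, where $\kappa^{-2}=\sum_jv_j$ and the $b_{ij}^d$ are independent standard Gaussians. Let $m=2^l$. Let $\cF_l$ be generated by the first layer and by the pairs $(\xi_{ij}^d,b_{ij}^d)$ with $ij\le m$. For a sequence of functions $z=(z_j)$ and $m\le M\le\infty$, put
\[
K_i^d(z)=\sum_{j\le m/i}j^{-\alpha}\big(\xi_{ij}^d\sigma(z_j)+\kappa b_{ij}^d\big),\qquad
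T_i^M(z)=\Big(\sum_{m/i<j\le M}v_j\sigma(z_j)^2+\kappa^2\sum_{j>m/i}v_j\Big)^{1/2}.
\]
Let $\eta_i^d$ be further independent standard Gaussians. Starting from $\hat g^1=g^{1,M}=g^1$, define
\[
\hat g_i^d=K_i^d(\hat g^{d-1}),\qquad g_i^{d,M}=K_i^d(g^{d-1,M})+\eta_i^d\,T_i^M(g^{d-1,M}).
\]
We take $f_l=\hat g_1^D$ and $f_{l,k}=g_1^{D,2^k}$.

\emph{Item 4.} There are $\cO((l+1)2^l)$ pairs with $ij\le m$, and $g_1^{D,M}$ involves only units $i\le M$. Within a layer, the sums over $m/i<j\le M$ are tail sums of one sequence, so together they cost $\cO(M)$.

\emph{Item 3.} Fix $x$, and condition on $\cF_l$ and the values of the first $d-1$ layers at $x$. The variables $g_i^d(x)-K_i^d(g^{d-1})(x)$, $i\ge1$, are then independent centred Gaussians with standard deviations $T_i^\infty(g^{d-1})(x)$. Hence, given $\cF_l$, the sequences $(g^d(x))_d$ and $(g^{d,\infty}(x))_d$ are Markov chains with the same starting point and transitions. This proves item 3. It also gives $[f_{l,\infty}-f_l]_q=[f-f_l]_q$ and $[g_i^{d,\infty}]_q\le C$.

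\emph{Item 1.} Let $E_i^d=[g_i^d-\hat g_i^d]_q^2$, so that $E_i^1=0$. By \eqref{eq:gauss},
\[
E_i^d\le C\sum_{j\le m}v_jE_j^{d-1}+C\sum_{j>m/i}v_j .
\]
The last sum is at most $C(i/m)^{2a}$, and $v_jj^{2a}=1/j$. Induction gives $E_i^d\le C(l+1)^{d-2}(i/m)^{2a}$ for $d\ge2$. Take $i=1$ and $d=D$.

\emph{Item 2.} We have $T_i^M\ge\kappa(\sum_{j>m}v_j)^{1/2}\ge cm^{-a}$, which is the reason for spreading the bias. Apply $\sqrt{A+B}-\sqrt A\le B/\sqrt A$ to $T_i^\infty(z)-T_i^M(z)$, and the triangle inequality in $\ell^2$ to $T_i^M(z)-T_i^M(z')$. This gives
\[
|T_i^\infty(z)-T_i^M(z')|\le Cm^a\sum_{j>M}v_jz_j^2+\Big(\sum_jv_j(z_j-z_j')^2\Big)^{1/2}.
\]
Let $\gamma_d=\sup_i[g_i^{d,\infty}-g_i^{d,M}]_q$. The last display and \eqref{eq:gauss} yield $\gamma_d\le C\gamma_{d-1}+Cm^aM^{-2a}$. Since $\gamma_1=0$, item 2 follows.
\end{proof}

\begin{remark}[Other activations]
The proof uses only that each activation is $1$-Lipschitz and vanishes at zero. The rescaling $t\mapsto j^{\alpha/2}\sigma(j^{-\alpha/2}t)$ preserves both properties. Theorem \ref{thm:upper}(a) therefore also holds for the $\tanh$ prior, with $\tanh$ as an instruction. Our lower bounds are specific to ReLU.
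\end{remark}

\subsection{One Hidden Layer}

\begin{proposition}\label{prop:shallow}
For $D=2$, (A1) holds with $s=s_n$.
\end{proposition}

\begin{proof}
\emph{Cells.} Here $f(x)=b+\sum_jj^{-\alpha}\xi_j\sigma(u_j\cdot\tilde x)$. Let $m=2^l$ and $h=2^{-\lceil l/n\rceil}$, so that $mh\ge1$. Intersect the unit sphere of $\R^{n+1}$ with the dyadic cubes of side $h$, discarding null sets. This gives $\cO(m)$ cells $Q$ of diameter at most $Ch$, and the partitions are nested in $l$. Choose $u_Q\in Q$ and let $I_Q=\{j>m:u_j/|u_j|\in Q\}$. For $j\in I_Q$ put
\[
\chi_Q(x)=\sigma(u_Q\cdot\tilde x/h)-\sigma(u_Q\cdot\tilde x/h-1),\qquad
\rho_j(x)=\sigma(u_j\cdot\tilde x)-(u_j\cdot\tilde x)\chi_Q(x).
\]
Call $Q$ \emph{critical} for $x$ if $|u_Q\cdot\tilde x|\le C_0h$, with $C_0$ a large constant. Recall that $1\le|\tilde x|\le\sqrt{n+1}$. If $Q$ is not critical then $\rho_j(x)=0$, and otherwise $|\rho_j(x)|\le|u_j\cdot\tilde x|\le Ch|u_j|$. The critical cells lie in a band of width $Ch$, so their total uniform probability is at most $Ch$.

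\emph{Construction.} Put
\[
\zeta_Q=\sum_{j\in I_Q}j^{-\alpha}\xi_ju_j,\qquad M_Q=\sum_{j\in I_Q}v_ju_ju_j^\top,\qquad t_j=u_j^\top M_Q^{-1}u_j .
\]
Almost surely each $I_Q$ is infinite and $M_Q$ is invertible. Let $\cF_l$ be generated by $b$, all the $u_j$, the $\xi_j$ with $j\le m$, and the $\zeta_Q$. Nestedness makes $(\cF_l)$ a filtration. Since $\sum_{j\in I_Q}v_jt_j=n+1$, we may draw in each cell an index $J=J_Q$, equal to $j$ with probability $v_jt_j/(n+1)$, using fresh randomness. For all $k\ge l$ define
\begin{align*}
f_l(x)&=b+\sum_{j\le m}j^{-\alpha}\xi_j\sigma(u_j\cdot\tilde x)+\sum_Q(\zeta_Q\cdot\tilde x)\chi_Q(x),\\
f_{l,k}(x)&=f_l(x)+(n+1)\sum_Q\frac{u_J^\top M_Q^{-1}\zeta_Q}{t_J}\,\rho_J(x).
\end{align*}
Items 2 and 4 are immediate. We have $f-f_l=\sum_{j>m}j^{-\alpha}\xi_j\rho_j$, and Gaussian conditioning gives $\E[\xi_j\mid\cF_l]=j^{-\alpha}u_j^\top M_Q^{-1}\zeta_Q$ for $j\in I_Q$. This proves item 3.

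\emph{Item 1.} Given the $u_j$ and $J_Q$, both $f(x)-f_l(x)$ and $f_{l,\infty}(x)-f_l(x)$ are centred Gaussians. Their variances are $\sum_{j>m}v_j\rho_j(x)^2$ and $(n+1)^2\sum_Q\rho_J(x)^2/t_J$. As $t_j\ge|u_j|^2/\tr M_Q$, both are at most $Ch^2\Theta$, where
\[
\Theta=\sum_{Q\text{ critical}}\tr M_Q=\sum_{j>m}v_j|u_j|^2\,\mathbf 1\{u_j/|u_j|\text{ lies in a critical cell}\}.
\]
Rosenthal's inequality \cite{Ros} states that $\|\sum Y_j\|_q\le C\sum\E Y_j+C(\sum\E Y_j^q)^{1/q}$ for independent $Y_j\ge0$ and $q\ge1$. Since $|u_j|$ is independent of $u_j/|u_j|$, it gives
\[
\|\Theta\|_q\le Cm^{-2\alpha}\{mh+(mh)^{1/q}\}\le Cm^{-2a}h .
\]
Both errors are therefore at most $Cm^{-a}h^{3/2}\le Cm^{-s_n}$.
\end{proof}

\subsection{Limits of Compression}

Now let $1/h$ be a multiple of $3$, let $N=h^{-n}$ be large, and put $\lambda=\log N$. A \emph{grid} is a translate $\sG$ of $\{0,h,\dots,1-h\}^n$ by a vector in $[0,h)^n$. All estimates are uniform in the translation.

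\begin{proposition}\label{prop:ball}
Let $D\ge2$, and let $\mu$ be either uniform on $\sG$ or Lebesgue measure. There is $\tau_N\in(0,1]$, with $\tau_N\gtrsim N^{-s_n}$, such that
\[
\sup_{\cU}\ \bbP\big(\dist_{L^2(\mu)}(f,\cU)\le\tau_N\big)\longrightarrow0\qquad(N\to\infty).
\]
The supremum is over all sets $\cU$ of at most $e^{N/7}$ continuous functions on $\sX$.
\end{proposition}

The idea is that, among the first $N\lambda^C$ units of the last hidden layer, about $N/6$ each add a new direction of Euclidean length $\gtrsim(Nh^3)^{1/2}$. We need two lemmas.

Split $\sG$ into disjoint triples $\{x-he_1,x,x+he_1\}$, where $e_1$ is the first coordinate vector, and let $\sT$ be the set of their centres. For $z\in\R^\sG$ put
\[
\delta^2z(x)=z(x+he_1)-2z(x)+z(x-he_1),\qquad \mathcal E(z)=\sum_{x\in\sT}(\delta^2z(x))^2 .
\]
Consider a Gaussian vector $g=b\mathbf 1+g'$ in $\R^\sG$, where $b$ is standard Gaussian and $g'$ is centred and independent of $b$. Call $g$ \emph{$\omega$-regular} if, for all distinct $x,y\in\sG$,
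\begin{equation}\label{eq:reg}
\E g(x)^2\le\lambda^\omega,\qquad \lambda^{-\omega}\le\frac{\E(g(x)-g(y))^2}{|x-y|^2}\le\lambda^\omega,\qquad \E\,\mathcal E(g)\le\lambda^\omega Nh^3 .
\end{equation}

\begin{lemma}\label{lem:unit}
Let $g$ be $\omega$-regular and $X=\sigma(g)$. With constants depending on $\omega$,
\[
\|\mathcal E(X)\|_2\lesssim Nh^3,\qquad\text{and}\qquad \E(e\cdot X)^2\gtrsim h^3\quad\text{for every Euclidean unit vector }e .
\]
\end{lemma}

\begin{proof}
The increment $g(x)-g(y)$ does not involve $b$, so $g(x)$ has variance at least $1$ given this increment. Hence
\begin{equation}\label{eq:det}
\det\operatorname{Cov}(g(x),g(y))\ge\lambda^{-\omega}|x-y|^2 .
\end{equation}

\emph{First bound.} Let $W(x)=\sum_\pm|g(x\pm he_1)-g(x)|$ and $t=\lambda^{1+\omega/2}h$. Always $|\delta^2X(x)|\le W(x)$. If $|g(x)|>W(x)$, then $g$ has constant sign on the triple and $|\delta^2X(x)|\le|\delta^2g(x)|$. Therefore
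\[
\mathcal E(X)\le\mathcal E(g)+\sum_{x\in\sT}W(x)^2\mathbf 1\{W(x)>t\}+t^2N_t,\qquad N_t=\#\{x\in\sG:|g(x)|\le t\}.
\]
By Gaussianity, $\|\mathcal E(g)\|_2\le\sqrt3\,\E\mathcal E(g)\lesssim Nh^3$. As $\bbP(W(x)>t)\le4e^{-\lambda^2/8}$, the $L^2$ norm of the second term is smaller than any power of $1/N$. For the third, $\bbP(|g(x)|\le t)\le t$, and \eqref{eq:det} gives
\[
\bbP(|g(x)|\le t,\ |g(y)|\le t)\lesssim t^2/|x-y| .
\]
Since $\sum_{y\ne x}|x-y|^{-1}\le CN\lambda$ and $Nt\ge1$, we get $\E N_t^2\lesssim N^2t^2$. Thus $\|t^2N_t\|_2\lesssim Nh^3$.

\emph{Second bound.} For standard Gaussians $G,G'$ with correlation $\varrho$, the arc-cosine formula \cite{CS} reads
\[
\E[\sigma(G)\sigma(G')]=\frac{\sqrt{1-\varrho^2}+\varrho(\pi-\arccos\varrho)}{2\pi}=\frac1{2\pi}+\frac\varrho4+\sum_{p\ge1}c_p\varrho^{2p}.
\]
Its second derivative is $(2\pi)^{-1}(1-\varrho^2)^{-1/2}$, so $c_p\ge cp^{-5/2}$. Let $\mathsf R$ be the correlation matrix of $g$. Its entrywise powers $\mathsf R^{\circ p}$ are positive semidefinite by Schur's product theorem. By \eqref{eq:reg} and \eqref{eq:det}, $\mathsf R_{xy}^2\le1-\lambda^{-3\omega}h^2$ for $x\ne y$.

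For $p\ge p_0=\lceil\lambda^{3\omega}h^{-2}\log(2N)\rceil$, the off-diagonal entries of $\mathsf R^{\circ2p}$ are thus at most $1/(2N)$, and so $\mathsf R^{\circ2p}\succeq\frac12I$. All variances of $g$ are at least $1$ and $\sigma$ is positively homogeneous. Hence
\[
\E(e\cdot X)^2\ge\tfrac12\sum_{p\ge p_0}c_p\ge cp_0^{-3/2}\gtrsim h^3 .\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:depth}
For each $1\le d\le D$ there is a constant $\omega_d$ such that, with probability $1-o(1)$, the conditional law of $g_1^d|_\sG$ given $\cG_{d-1}$ is $\omega_d$-regular.
\end{lemma}

\begin{proof}
The first layer is affine in $x$, and is $1$-regular for large $N$. Condition on $\cG_{d-1}$ and suppose that the i.i.d.\ vectors $g_j=g_j^d|_\sG$ are $\omega_d$-regular. Put $X_j=\sigma(g_j)$. For layer $d+1$ given $\cG_d$, the three expectations in \eqref{eq:reg} are
\[
1+\sum_jv_jX_j(x)^2,\qquad \sum_jv_j(X_j(x)-X_j(y))^2,\qquad\sum_jv_j\mathcal E(X_j).
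\]
Outside an event of probability $CN^2e^{-\lambda^2/2}$, every $g_j(x)$ and every $g_j(x)-g_j(y)$ lies within $\lambda+2\sqrt{\log j}$ standard deviations of zero. This gives the upper bounds for the first two expressions. The bound for the third holds with probability at least $1-1/\lambda$, by Lemma \ref{lem:unit} and Markov's inequality.

For the lower bound, let $\varsigma$ be the standard deviation of $g_j(x)-g_j(y)$, and write
\[
g_j(x)-g_j(y)=\{\sigma(g_j(x))-\sigma(g_j(y))\}-\{\sigma(-g_j(x))-\sigma(-g_j(y))\}.
\]
The left side exceeds $\varsigma/2$ in modulus with probability above $1/2$, and the two brackets have the same law. So $\bbP(|X_j(x)-X_j(y)|\ge\varsigma/4)\ge1/4$. Outside an event of probability $N^2(3/4)^{\lfloor\lambda^2\rfloor}$, every pair $x\ne y$ has such an index $j\le\lambda^2$. The second expression is then at least $\lambda^{-4\alpha}\varsigma^2/16\gtrsim|x-y|^2$.
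\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ball}]
We start with the grid. Condition on $\cG_{D-2}$, on the event of Lemma \ref{lem:depth} for $d=D-1$. The vectors $X_j=\sigma(g_j^{D-1})|_\sG$ are i.i.d.\ and satisfy Lemma \ref{lem:unit}.

\emph{New directions.} In this step distances are Euclidean. The space $V_0=\{z:\mathcal E(z)=0\}$ has dimension $2N/3$, and $\dist(z,V_0)^2=\mathcal E(z)/6$. For any subspace $V\supseteq V_0$ of dimension at most $5N/6$, Lemma \ref{lem:unit} gives
\[
\E\dist(X_j,V)^2\gtrsim Nh^3,\qquad\E\dist(X_j,V)^4\le\E\,\mathcal E(X_j)^2\lesssim(Nh^3)^2 .
\]
By the Paley--Zygmund inequality, $\bbP(\dist(X_j,V)\ge\theta)\ge p$, for deterministic $\theta\gtrsim(Nh^3)^{1/2}$ and $p\gtrsim1$ that do not depend on $V$.

Put $M=\lceil N/p\rceil$ and $K=\lfloor N/6\rfloor$. Examine $j=1,\dots,M$ in turn. Select $j$ if $X_j$ is at distance at least $\theta$ from the span of $V_0$ and the vectors already selected, and stop after $K$ selections. Until then, each step succeeds with conditional probability at least $p$. The probability of ending with fewer than $K$ indices is at most $\bbP(\mathrm{Bin}(M,p)<K)=o(1)$.

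\emph{Small balls.} Suppose that $j_1,\dots,j_K$ were selected. Condition on $\cG_{D-1}$ and on all output parameters except the weights of these units. Then
\[
f|_\sG=z_0+\sum_{i=1}^Kj_i^{-\alpha}\xi^D_{1j_i}X_{j_i}
\]
with $z_0$ fixed. By Gram--Schmidt, this vector has density at most $(2\pi M^{-2\alpha}\theta^2)^{-K/2}$ on a $K$-dimensional affine space. An $L^2(\mu)$ ball of radius $\tau$ has Euclidean radius $\tau\sqrt N$. It meets that space in volume at most $(2\pi eN\tau^2/K)^{K/2}$. Take $\tau=\theta M^{-\alpha}/12$. As $N\le7K$, each such ball has conditional probability at most $(7e/144)^{K/2}\le e^{-K}$. A union bound over $\cU$ gives $e^{N/7-K}=o(1)$. Moreover $\tau\gtrsim N^{1/2-\alpha}h^{3/2}=N^{-s_n}$.

\emph{Lebesgue measure.} The squared Lebesgue norm is the average of the squared grid norms over all translations. If $f$ is within $\tau/2$ of $\cU$ in the former, it is within $\tau$ of $\cU$ for at least three quarters of the translations. By Markov's inequality this has probability $o(1)$. So $\tau_N=\min\{1,\tau/2\}$ serves in both cases.
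\end{proof}

\section{Conclusion}\label{sec:conc}

The restriction $\alpha>3/2$ comes from dense truncation. For ReLU priors and black-box likelihoods of smoothness $r\le2$, the threshold that holds uniformly over designs and in all input dimensions is $\frac12+\frac1{2r}$, whatever the fixed depth. Below it, no choice of architecture, coupling or sampler restores the canonical rate in our cost model when the dimension is large.

Two gaps remain. First, when $D\ge3$ or $2<r<3$, our bounds do not in general determine the exponent for a fixed small $\alpha$ and a fixed $n$. Second, for $D\ge3$ and $r>2$ we have only the upper bound inherited from $r=2$. We do not know whether three derivatives give the canonical rate for all $\alpha>1/2$ in that case, uniformly over designs.

\appendix

\section{Proofs for Theorem \ref{thm:lower}}\label{app:lower}

We need a smooth function that vanishes on all cheap programs. Its first two derivatives obey dimension-free bounds, and each further derivative costs a factor $\sqrt N$. This is the source of the term $(r-2)_+/2$.

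\begin{lemma}\label{lem:bump}
Let $\cU=-\cU$ be a nonempty subset of $L^2(\mu)$, and let $0<\tau\le1$. Suppose that $r\le2$, or that $\mu$ is uniform on $N$ points. There is an even function $B:L^2(\mu)\to[0,1]$ such that $B=0$ on $\cU$, $B=1$ wherever $\dist(\cdot,\cU)\ge(2\lceil r\rceil+1)\tau$, and
\[
|B|_r\le C\tau^{-r}N^{(r-2)_+/2}.
\]
\end{lemma}

\begin{proof}
Let $k=\lceil r\rceil$ and $A=\{z:\dist(z,\cU)\le k\tau\}$. Define
\[
\psi(y)=\min\{\dist(y,A)^2,\tau^2\},\qquad G(z)=\sup_y\{\psi(y)-2\|y-z\|^2\}.
\]
Then $G$ is even and $\psi\le G\le\tau^2$. Also $G=0$ on $A$, because $\psi(y)\le\|y-z\|^2$ for $z\in A$.

The function $G+2\|\cdot\|^2$ is a supremum of affine functions, hence convex. The function $\psi-\|\cdot\|^2$ is an infimum of concave functions, hence concave. Therefore
\[
G(z)-2\|z\|^2=\sup_y\{\psi(y)-\|y\|^2-\|y-2z\|^2\}
\]
is a partial supremum of a jointly concave function, and is concave. A bounded function $G$ on a Hilbert space with these two properties has a $4$-Lipschitz gradient \cite{LL}. So $B_0=G/\tau^2$ has a $4\tau^{-2}$-Lipschitz gradient, and Taylor's formula with step $\tau$ gives $\|\nabla B_0\|\le3/\tau$. If $r\le2$, interpolating these bounds shows that $B=B_0$ has the required properties.

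Let $r>2$, so that $L^2(\mu)=\R^N$ with $\|z\|=|z|/\sqrt N$. Consider the probability density
\[
\phi(z)=\prod_{i=1}^N\tau^{-1}\cos^2\Big(\frac{\pi z_i}{2\tau}\Big)\mathbf 1\{|z_i|\le\tau\},
\]
which is supported in $\{\|z\|\le\tau\}$. Under $\phi$, the coordinates of $\nabla\log\phi$ are independent and centred, with variance $\pi^2/\tau^2$. By Cauchy--Schwarz, $\int|\partial_e\phi|\le\pi\sqrt N/\tau$ whenever $\|e\|=1$.

Let $B$ be the convolution of $B_0$ with $k$ copies of $\phi$. It is even and takes the values $0$ and $1$ where required. Place two derivatives on $B_0$ and each further derivative on a different copy of $\phi$. This gives $\|B'\|\le3/\tau$ and $\|B^{(j)}\|\le C\tau^{-j}N^{(j-2)/2}$ for $2\le j\le k$. Interpolation between $j=k-1$ and $j=k$ bounds the H\"older constant.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(i)]
Let $\mu$ be uniform on a grid of $N$ points, or Lebesgue measure if $r\le2$. We choose $N$ below, with $\log N\le C\log(1/\eps)$. Let $m=\lfloor cN/\mathsf b\rfloor$, and let $\cU$ consist of the programs of size at most $m$ and their negatives. By \eqref{eq:count}, $\#\cU\le e^{N/7}$ if $c$ is small. Apply Lemma \ref{lem:bump} with $\tau=\tau_N/(2\lceil r\rceil+1)$. Proposition \ref{prop:ball} gives $\bbP(B(f)\ne1)=o(1)$.

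Write $\bar z=\int z\,d\mu$, a linear functional of norm one, and set
\[
\cL_\pm(z)=2\pm H\tanh(\bar z)B(z),\qquad H=c'\tau^rN^{-(r-2)_+/2}\gtrsim N^{-w_n}.
\]
By the product rule, both likelihoods are admissible if $c'$ is small. The perturbation is odd and the prior is symmetric, so $\E\cL_\pm(f)=2$. As $\E f(x^*)=0$, we obtain
\[
S(\cL_\pm)=\pm S_0,\qquad S_0=\tfrac12H\,\E[f(x^*)\tanh(\bar f)B(f)].
\]
Given $\cG_{D-1}$, the variables $f(x^*)$ and $\bar f$ are centred and jointly Gaussian. Their covariance is at least $1$, because the bias contributes $1$ and $\sigma\ge0$. Gaussian integration by parts and $\E\bar f^2\le C$ give
\[
\E[f(x^*)\tanh(\bar f)]\ge\E\tanh'(\bar f)\ge c .
\]
Inserting $B(f)$ changes the left side by $o(1)$, by Cauchy--Schwarz. Hence $S_0\gtrsim N^{-w_n}$. We can therefore choose a grid size with $\eps^{-1/w_n}\lesssim N\le\eps^{-1/w_n}$ and $S_0\ge2\eps$.

Consider an algorithm with worst-case expected cost at most $m/2$. On the likelihood $\cL\equiv2$, with probability at least $1/2$, it uses only programs in $\cU$. On this event its runs on $\cL_+$ and $\cL_-$ are identical, since both equal $2$ on $\cU$. For any output $y$ we have $(y-S_0)^2+(y+S_0)^2\ge2S_0^2$. The two MSEs thus sum to at least $S_0^2\ge4\eps^2$, and one exceeds $\eps^2$. We conclude that $\comp(\eps,\mu,x^*)\ge m/2\gtrsim\eps^{-1/w_n}$.
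\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}(ii)]
We use Bakhvalov's argument; see \cite{Novak}. Fix a large $N$, and take the untranslated grid and $x^*=0$. In this proof constants may depend on $N$.

By Lemmas \ref{lem:unit} and \ref{lem:depth}, with positive probability the conditionally i.i.d.\ vectors $\sigma(g_j^{D-1})|_\sG$ have a nonsingular second moment matrix. They then span $\R^N$ almost surely. So $f|_\sG$ is a mixture of centred Gaussians that are nondegenerate with positive probability. Its law thus dominates a positive multiple of Lebesgue measure on $[1,2]^N$.

Split this cube into $T=k^N$ equal cubes. Inside each, place a rescaled copy $B_t\ge0$ of a fixed smooth bump, of height $ck^{-r}$. For small $c$ and all signs $\epsilon_t$, the likelihood
\[
\cL(z)=2+\sum_{t=1}^T\epsilon_t\{B_t(z)-B_t(-z)\}
\]
is admissible. By symmetry $S(\cL)=\sum_t\epsilon_t\E[f(0)B_t(f)]$, and each coefficient is at least $ck^{-r-N}$.

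Draw the signs uniformly. An evaluation reveals at most one of them, and given the run the others remain independent and uniform. An algorithm of expected cost at most $T/2$ therefore has average MSE at least $cTk^{-2r-2N}=ck^{-2r-N}$. Taking $k$ as large as possible with this bound above $\eps^2$ gives $\comp(\eps)\ge c\,\eps^{-2N/(N+2r)}$. Since $N$ can be arbitrarily large, the claim follows.
\end{proof}

\section{Proofs for Theorem \ref{thm:upper}}\label{app:upper}

We may assume $r\le3$: a likelihood admissible for $r>3$ is admissible for $r=3$, where $w_\infty=3a+1/2>1/2$. For both choices of $F$, the product rule on $\mathsf H$ gives
\begin{equation}\label{eq:F}
\begin{split}
|F(z)-F(z')|&\le C(1+\|z\|+\|z'\|)\,\|z-z'\|,\\
\|F^{(\underline r)}(z)-F^{(\underline r)}(z')\|&\le C(1+\|z\|+\|z'\|)\,\|z-z'\|^{r-\underline r}.
\end{split}
\end{equation}
Minkowski's inequality gives $(\E\|z\|^q)^{1/q}\le\sqrt2\,[z]_q$ for $q\ge2$. This makes the bounds below uniform in $\mu$ and $x^*$.

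\begin{lemma}\label{lem:inc}
Assume (A1) and $1\le r\le2$. Then $\|\Delta_k\|_2\lesssim2^{-rsk}$ and $\sum_k\E\Delta_k=\E F(f)$.
\end{lemma}

\begin{proof}
For $r=1$ this follows from \eqref{eq:F} and item 1. Let $r>1$. By \eqref{eq:F}, items 1 and 2, and H\"older's inequality,
\[
\|R_k\|_2\lesssim2^{-rsk},\qquad(\E\|\Gamma_l\|^4)^{1/4}\lesssim2^{-(r-1)sl},\qquad[f_{l,k}-f_{l,k-1}]_4\lesssim2^{sl-2sk}\quad(k\ge l).
\]
The $l$th summand of \eqref{eq:inc} thus has $L^2$ norm $\lesssim2^{(2-r)sl-2sk}\le2^{-rsk}$. This proves the first claim, and shows that the double series below converges absolutely.

Summation by parts gives, for every $L$,
\[
F(f)=\sum_{k=0}^LR_k+\sum_{l=0}^L\langle\Gamma_l,f-f_l\rangle+\{F(f)-F(f_L)-\langle\nabla F(f_L),f-f_L\rangle\}.
\]
The last bracket tends to zero in $L^1$. Since $\Gamma_l$ is $\cF_l$-measurable, Fubini's theorem and items 3 and 2 give
\[
\E\langle\Gamma_l,f-f_l\rangle=\E\langle\Gamma_l,f_{l,\infty}-f_l\rangle=\sum_{k\ge l}\E\langle\Gamma_l,f_{l,k}-f_{l,k-1}\rangle .
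\]
Let $L\to\infty$ and exchange the order of summation.
\end{proof}

\begin{lemma}\label{lem:swap}
Let $D=2$ and $2<r\le3$. The increments \eqref{eq:swap} satisfy $\|\Delta_l\|_2\le C2^{-w_\infty l}$ and $\sum_l\E\Delta_l=\E F(f)$.
\end{lemma}

\begin{proof}
Given $t$, the two terms in braces in \eqref{eq:swap} have expectations $\E F(Y(\mathcal P_{l,t}))$ and $\E F(Y(\mathcal P_{l,t-1}))$, by the symmetry of the $Z_i'$. Averaging over $t$ gives
\[
\E\Delta_l=\E F(Y(\mathcal P_l))-\E F(Y(\mathcal P_{l-1})).
\]
Couple $Y(\mathcal P_l)$ with $f$ through the bias and the first $2^l$ neurons. Then \eqref{eq:gauss} gives $[Y(\mathcal P_l)-f]_q\le C2^{-al}$, so the expectations sum to $\E F(f)$.

The expression in braces vanishes when $F(U+\cdot)$ is constant or linear. For a quadratic form $\mathcal A$, both terms equal $\sum_i\vartheta_i\mathcal A(Z_i')$. We may therefore subtract from $F$ its second-order Taylor polynomial at $U$. By \eqref{eq:F}, the remainder at $U+z$ is at most $C(1+\|U\|+\|z\|)\|z\|^r$. All moments of $\|U\|$ and $\|Z_i'\|$ are bounded uniformly in $l$ and $t$, and $\vartheta\le\sum_{i\ge1}(im)^{-2\alpha}\le Cm^{-2\alpha}$. Hence
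\[
\|\Delta_l\|_2\le Cm\cdot m^{-r\alpha}=Cm^{-w_\infty}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
In cases (a) and (b), combine Lemma \ref{lem:inc} with Proposition \ref{prop:deep} or \ref{prop:shallow}. In case (c) use Lemma \ref{lem:swap}. Each increment on level $l$ involves $\cO(l+1)$ values and directional derivatives of $F$, with points and directions given by programs of size $\lesssim2^l$. Theorem \ref{thm:mlmc} then gives the stated cost for $\E F(f)$, using $L=\cO(\log(1/\eps))$ levels. It remains to remove the derivatives, round the constants and form the ratio.

\emph{Derivatives.} For $1<r\le2$, replace $\langle\nabla F(z),y\rangle$ by $\{F(z+ty)-F(z)\}/t$, with $t=\eps^{2/(r-1)}$. By \eqref{eq:F}, the estimator changes by at most $CL^2t^{r-1}=o(\eps)$ in $L^2$.

\emph{Rounding.} The estimator is now a linear combination of values of $F$. The number of terms, their coefficients, the program sizes and the second moments of the constants in the programs are all at most $\eps^{-C}$. In case (b), to see the last point, write the term for a cell as a multiple of $\rho_J/|u_J|$. Its coefficient has conditional variance $(n+1)^2|u_J|^2/t_J\le C\tr M_Q$.

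By Markov's inequality and a union bound, all constants are at most $\eps^{-C'}$ in modulus outside an event of probability $\eps^2$. On that event we return zero, which adds $\cO(\eps^2)$ to the MSE. Otherwise we round the constants to $\mathsf b$ binary places. Each of our programs has a bounded number of stages, and each stage forms sums, pairwise products, ReLUs or square roots of earlier results. Rounding thus changes its output by at most $\eps^{-C}2^{-c\mathsf b}$, uniformly on $\sX$. This is smaller than every power of $\eps$, so by \eqref{eq:F} the estimator changes by $o(\eps)$.

\emph{The ratio.} Let $\hat I_1,\hat I_0$ be the resulting estimates of $I_1=\E[f(x^*)\cL(f)]$ and $I_0=\E\cL(f)$. Since $I_0\ge1$ and $|I_1|\le C$,
\[
\Big|\frac{\hat I_1}{\max\{\hat I_0,1\}}-S(\cL)\Big|\le|\hat I_1-I_1|+C|\hat I_0-I_0| .
\]
The MSE is $\cO(\eps^2)$, and running the method at a fixed small multiple of $\eps$ completes the proof.
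\end{proof}

\end{document}
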